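# Learning Safe Output Feedback Without a Model: Polynomial Transients at Fixed Peak Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven designs with safety guarantees start from a model whose error is already small. If the plant is unstable and no such model is available, learning takes place in closed loop, and existing general bounds on the transient are exponential in the order. We prove a polynomial bound for a fixed number of inputs and outputs. We assume that some unknown linear time-invariant (LTI) controller satisfies the constraints with closed-loop peak gain below a known number $\Gamma$. The plant may be unstable and non-minimum-phase, and the noise may be adversarial. We construct a deterministic output-feedback policy whose signals never exceed $(n\log\tau)^c$ times the size of the safe set, where $n$ and $\tau$ are the order and the memory of that unknown closed loop. After a finite time, the policy is LTI and meets the constraints up to a chosen tolerance $\eta$. The exponent $c$ is polynomial in $\Gamma/\eta$. The main tool is a convex relaxation of the set of all feedback loops, in which every point yields either a controller or an experiment that refutes it. If $\tau$ is known, a second policy commits to a controller in $O(\tau)$ steps with peak $O(\tau)$, for fixed $\Gamma$ and $\eta$. In the worst case, deterministic commitment in that time requires a peak of order $\sqrt\tau$.

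## I. Introduction

Safe control from data usually has two steps: estimate a model, then design a controller that is robust to the estimation error. Dean et al. [2] analyzed this procedure for state feedback. Furieri, Guo, Martin and Ferrari-Trecate [1] treated noisy output feedback and asked how much uncertainty is compatible with safety. Their design requires the product of the model error and a closed-loop peak gain to be below one. Their safe exploration scheme has the same requirement, so it also needs an initial model.

Without an initial model, some constraint violation is unavoidable, and the question is how large it must be. Universal adaptive controllers stabilize large classes of plants by searching through candidates [3], [4], but each failed candidate can multiply the size of the signals. Quantitative results for state feedback give transients exponential in the state dimension [5], [6]. This is necessary when the numbers of inputs and measurements grow with that dimension [5].

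Better bounds are available under additional structure. Hu, Wierman and Qu [7] use state measurements, few unstable modes and spectral conditions. Zhang, Nakahira and Qu [8] allow partial observations, but use multiple trajectories and a small-gain condition on the stable part. Boveiri and Mohajerin Esfahani [9] use mirror descent to obtain nearly dimension-free guarantees, in an analysis without process noise.

For a general output-feedback plant there is a further obstacle. The plants that can be controlled well form a non-convex set. An estimator with a good mistake bound [10], [11] may therefore return a model that cannot be stabilized. Pait and Morse [12] handled this loss of stabilizability by switching cyclically among auxiliary controllers. To obtain a polynomial transient, we need to handle it with only *logarithmically* many failed trials.

### A. Contributions

We replace the initial model by one number: a bound $\Gamma$ on the peak gain achieved by some safe LTI controller. The numbers of inputs and outputs are fixed throughout.

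First, we lift the Input-Output Parametrization (IOP) [13] used in [1] to a convex set that does not depend on the plant. Each point of this set defines a feedback law, which keeps the signals bounded until the point violates a linear test on the data.

Second, we combine this construction with exponential weights. The resulting policy has peak at most $(n\log\tau)^c$, uniformly in time, and eventually satisfies the constraints up to $\eta$ (Theorem 1). It knows neither $n$ nor $\tau$, and it solves no optimization problem. To our knowledge, this is the first transient bound polynomial in the order that covers unstable, non-minimum-phase plants with output measurements and adversarial noise.

Third, for known memory $\tau$, we give a policy whose peak is linear in $\tau$, with $\Gamma$ entering only the constant factor (Theorem 2). We also show that polynomial dependence on $\tau$ is necessary for deterministic policies that commit to a controller equally fast (Proposition 2).

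Here $n$ is the order of the benchmark closed loop, controller included, and $c$ is large. The improvement thus concerns systems whose order is large compared with $\Gamma$.

Several ingredients have earlier sources. Discarding controllers contradicted by data is the principle of unfalsified control [14], and mistake bounds were used for robust control in [15]. Probes of increasing amplitude appear in [5], [6]. The weight update is the standard one from [10], [11].

### B. Paper structure

Section II defines the benchmark. Section III presents the relaxation and the policy. Section IV states the guarantees, and Section V concludes. Proofs are in the Appendix.

### C. Notation

A causal LTI map is a real matrix power series $F=\sum_{k\ge0}F_k\lambda^k$ in the unit delay $\lambda$. Signals are one-column series and vanish at negative times. We write $|\cdot|$ for the maximum norm of a vector, and
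$$
\|F\|_h=\max_i\sum_j\sum_{k\le h}|F_k(i,j)| .
$$
This is the induced peak gain on $[0,h]$, and it is submultiplicative. We drop the subscript when $h=\infty$. The vectors $e_j$ form the standard basis.

For a $d\times d$ matrix $X$, the *multiplicative compound* $X^{(p)}$ is the matrix of its $p\times p$ minors. The *additive compound* is $X^{[p]}=\frac{d}{ds}(I+sX)^{(p)}|_{s=0}$, which is linear in $X$ [16]. Both are indexed by the $p$-subsets of $\{1,\dots,d\}$. We write $\mathbf 1=\{1,\dots,p\}$, denote the matrix units by $E_{IJ}$, and put $E=E_{\mathbf{11}}$.

## II. Problem Statement: the Model-Based Benchmark

Consider the plant
$$
y=Gu+f,\qquad u(t)\in\mathbb R^m,\quad y(t)\in\mathbb R^p, \tag{1}
$$
where $G$ is strictly causal and $f$ is an unknown signal. In the noise model of [1], $u$ is the commanded input and $f=y_0+Gw+v$ collects the free response, the input noise and the output noise. Let $z=(y,u)$ and $d=p+m$.

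The safe set is a bounded polytope
$$
\mathcal Z=\{z:\ a_j^{\mathsf T}z\le b_j\ \text{ for all } j\},
$$
where each $a_j$ has unit $1$-norm. We rescale so that $\mathcal Z$ lies in the cube $|z|\le1$, and we add the faces of that cube to the list of constraints.

### A. The IOP as a projector

For a causal LTI controller $K$, arrange the four IOP responses as
$$
\Pi=\begin{bmatrix}\Phi_{yy}&-\Phi_{yu}\\ \Phi_{uy}&I-\Phi_{uu}\end{bmatrix}
=\begin{bmatrix}I\\K\end{bmatrix}(I-GK)^{-1}\begin{bmatrix}I&-G\end{bmatrix}. \tag{2}
$$
Then $\Pi^2=\Pi$. This is the parallel projection associated with the loop [17]. Its norm $\|\Pi\|$ is the closed-loop peak gain from $(v,w)$ to $z$. By (1), every trajectory of the plant, under any policy, satisfies
$$
\Pi z=z^\star, \tag{3}
$$
where $z^\star$ is the trajectory that $K$ would produce for the same $f$.

**Definition 1.** A *loop projector* is a $d\times d$ series $\Pi$ with $\Pi^2=\Pi$ and constant term $\Pi_0=\begin{bmatrix}I_p&0\\ *&0\end{bmatrix}$. Its complement is $P=I-\Pi$, and its controller is $K(\Pi)=\Pi_{uy}\Pi_{yy}^{-1}$.

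Suppose that this controller is applied with a reference $r=(r_y,r_u)$, so that $u-r_u=K(\Pi)(y-r_y)$. Then $z-r$ lies in the span of the first $p$ columns of $\Pi$. Hence, whatever the plant,
$$
z=\Pi z+Pr. \tag{4}
$$

### B. The benchmark

**Assumption 1.** For some $\Gamma\ge1$, $n\ge2$ and $\tau\ge3$, there is a causal LTI controller $K$ such that:

- a) $z^\star(t)\in\mathcal Z$ for all $t$;
- b) $\|\Pi\|\le\Gamma$;
- c) every entry of $\Pi$ satisfies $\sup_k k|\Pi_k(i,j)|\le n\Gamma$ and $\sum_k k|\Pi_k(i,j)|\le\tau\Gamma$.

Part a) concerns only the realized $f$. It holds, in particular, if $K$ satisfies the robust constraints of [1] at all times. Part c) defines the two complexity parameters. It allows infinite-dimensional plants, and the next lemma explains why we call $n$ the order.

**Lemma 1.** Suppose that $\|\Pi\|\le\Gamma$ and that $\Pi$ has a realization of order $n$ with spectral radius at most $\rho<1$. Then c) holds with this $n$ and $\tau=60n^2/(1-\rho)^2$.

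A fixed $\Gamma$ does not bound the order or the number of unstable poles. Replacing $G(\lambda)$ by $G(\lambda^k)$ multiplies the number of unstable poles by $k$ and leaves the achievable gain unchanged. Adding a stable, strictly causal $\Delta$ of any order multiplies that gain by at most $(1+\|\Delta\|)^2$, as one sees by conjugating $\Pi$ with $\begin{bmatrix}I&\Delta\\0&I\end{bmatrix}$.

From now on, $G$, $K$ and $f$ are unknown, and the plant is never reset. We address two questions.

- **Q1)** How large a transient suffices to recover the safety of the benchmark?
- **Q2)** How quickly, and with what transient, can one commit to an LTI controller of nearly the same quality?

## III. The Model-Free Case: Synthesis From a Convex Relaxation

### A. Proposed relaxation

Equation (3) gives linear tests on $\Pi$, such as $|(\Pi z)(t)|\le1$. An estimate can pass these tests and still be useless for control, since a common unstable factor can hide a growing mode. We need a linear normalization that excludes such factors. For $p=1$, the condition $\operatorname{tr}\Pi=1$ does this. For general $p$ we pass to $\Pi^{(p)}$, which has rank one and trace one.

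Let $\Gamma_1=\binom dp\Gamma^p$. Define the convex set of $\binom dp\times\binom dp$ series
$$
\mathcal A=\{\Omega:\ \operatorname{tr}\Omega=1,\ \ \Omega_0\text{ vanishes outside column }\mathbf 1,\ \ \|\Omega\|\le1+2\Gamma_1\}.
$$
The trace condition is an identity of power series.

To each $\Omega$ we associate two filters, both linear in $\Omega$:
$$
Nz=\big(\Omega\,(ze_j^{\mathsf T})^{[p]}\big)_{j=1}^d,\qquad
(\widehat\Pi z)_j=\operatorname{tr}\big(\Omega\,(ze_j^{\mathsf T})^{[p]}\big). \tag{5}
$$
The entries of the *residual* $Nz$ are listed as one vector. Thus $\widehat\Pi=WN$ for a constant matrix $W$, and $\operatorname{tr}(\widehat\Pi X)=\operatorname{tr}(\Omega X^{[p]})$ for every $X$.

**Lemma 2.** For any loop projector $\Pi$ and any $d\times d$ series $X$:

- i) $\operatorname{tr}\Pi^{(p)}=1$ and $\operatorname{tr}(\Pi^{(p)}X^{[p]})=\operatorname{tr}(\Pi X)$;
- ii) $\Pi^{(p)}(PX)^{[p]}=0$ and $\Pi^{(p)}(X\Pi)^{[p]}=\operatorname{tr}(X\Pi)\,\Pi^{(p)}$;
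- iii) $\Pi^{(p)}=\prod_{j=1}^p(I-P^{[p]}/j)$.

Let $\Omega^\star=\Pi^{(p)}$ for the benchmark $\Pi$. Expanding the minors gives $\|\Omega^\star\|\le\Gamma^p$. By Lemma 2 and (3),
$$
\Omega^\star\in\mathcal A,\qquad \widehat\Pi(\Omega^\star)z=z^\star,\qquad N(\Omega^\star)z=N(\Omega^\star)z^\star. \tag{6}
$$
The residual of $\Omega^\star$ therefore stays bounded, however large $z$ becomes.

Most points of $\mathcal A$ do not correspond to any feedback loop. The next result shows that all of them can nevertheless be used.

**Proposition 1.** Fix $m,p$ and $\eta\in(0,1]$. There is a constant $C_0\ge2\Gamma$, polynomial in $\Gamma/\eta$, with the following property. Each $\Omega\in\mathcal A$ determines a loop projector $\widetilde\Pi$ with complement $\widetilde P$, a filter $S$, and a horizon $h\in\{1,2,\dots,\infty\}$ such that:

- i) $\widetilde\Pi=SN$, and $\|N\|$, $\|\widehat\Pi\|$, $\|S\|_h$ and $\|\widetilde P\|_h$ are at most $C_0$;
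- ii) $(Nz)(t)$ does not depend on $u(t)$;
- iii) if $h=\infty$, then $\|\widetilde\Pi-\widehat\Pi\|\le\eta/8$;
- iv) if $h<\infty$, then $\|N\widetilde P\|_h\ge1/C_0$.

Under the controller $K(\widetilde\Pi)$, equation (4) becomes $z=S(Nz)+\widetilde Pr$. For $h$ steps, the signals can thus grow only if the residual grows. If $h$ is finite, part iv) supplies a reference that forces a large residual before the horizon expires. In both cases, a large residual separates $\Omega$ from $\Omega^\star$ by a linear test.

### B. Control policy

**Weights.** Consider indices $i=(\sigma,I,J,k)$, where $\sigma=\pm1$, $k\ge0$, and $J=\mathbf 1$ if $k=0$. Put
$$
\Omega^i=E+\sigma\Gamma_1\lambda^k\big(E_{IJ}-\operatorname{tr}(E_{IJ})E\big)\in\mathcal A .
$$
A probability vector $\mu$ represents $\Omega(\mu)=\sum_i\mu_i\Omega^i$. The prior $\pi$ spreads the mass $1/\log_2(k+2)-1/\log_2(k+3)$ evenly over the indices with lag $k$.

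The policy stores $\mu$ and a level $q$. Initially, $\mu=\pi$ and $q=4C_0^2$. Let $M=6C_0^6$. Given a linear functional $\ell$ of $\Omega$ and a margin $g>0$, the *update with* $(\ell,g)$ is
$$
\mu_i'\ \propto\ \mu_i\exp\big(-g\,\ell(\Omega^i)/U^2\big),\qquad U=C_0Mq. \tag{7}
$$

**Stages.** At the start of a stage, apply Proposition 1 to $\Omega(\mu)$. If $h=\infty$, set $r=0$. Otherwise choose $r$, by matching the signs along a row of $N\widetilde P$, so that
$$
|r(s)|\le5C_0^4q\ \text{ for all } s,\qquad |(N\widetilde Pr)(h)|\ge5C_0^3q. \tag{8}
$$
The controller $K(\widetilde\Pi)$ and the reference start from rest at the beginning of the stage. The tests below use the entire past of $z$. At each time $t$, read $y(t)$ and proceed as follows.

1. *Alarm.* If $|(Nz)(t)|>q/(2C_0)$, let $\ell(\Omega)$ be an offending entry of $(N(\Omega)z)(t)$, signed so that $\ell(\Omega(\mu))>0$. Set $u(t)=0$ and replace $\mu$ by its update with $(\ell,q/(4C_0))$. Then replace $q$ by $Mq$ and start a new stage at $t+1$.
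2. *Control.* Otherwise, apply $K(\widetilde\Pi)$ with reference $r$.
3. *Refinement.* If $h=\infty$, let $t_1$ be the first time in the stage at which $a_j^{\mathsf T}(\widehat\Pi z)(t_1)>b_j+\eta/2$ for some $j$. Store the update with $\ell(\Omega)=a_j^{\mathsf T}(\widehat\Pi(\Omega)z)(t_1)$ and $g=\eta/2$. Once the last $t_1+1$ samples satisfy $|z|\le q$, adopt it and start a new stage at the next step, with the same $q$. An alarm discards the stored update.

A test at time $t$ does not involve lags above $t$. At those lags, opposite signs keep equal weights and cancel. Hence $\Omega(\mu)$ is a polynomial whose degree is at most the time of the last test used, and the weights of all higher lags can be stored as one number. For fixed $m$ and $p$, step $t$ takes a number of exact real operations polynomial in $t$ and in the number of constraints.

## IV. Transient and Suboptimality Analysis

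Our main result answers Q1.

**Theorem 1.** Fix $m$ and $p$, and let $\eta\in(0,1]$. The policy of Section III-B is deterministic and uses only $m,p,\Gamma,\eta$ and $\mathcal Z$. There is an exponent $c$, polynomial in $\Gamma/\eta$, such that the following hold under Assumption 1.

- i) For every $t\ge0$,
$$
|z(t)|\le\big(n\log\min\{\tau,\,t+3\}\big)^c .
$$
- ii) There are finitely many stages. The last one applies a fixed LTI controller without probing, and for all sufficiently large $t$,
$$
a_j^{\mathsf T}z(t)\le b_j+\eta\quad\text{for all }j.
$$

The proof is in Appendix D. Each alarm multiplies the level by a constant and reduces a relative entropy by a constant. Condition c) bounds the initial entropy by $O(\log n+\log\log\tau)$, so the level stays polynomial in $n\log\tau$.

By Lemma 1, a benchmark of order $n$ and spectral radius $\rho$ gives a peak polynomial in $n$ and $\log\frac{2}{1-\rho}$. If the benchmark satisfies the constraints with margin $\eta$, applying the theorem to the tightened polytope gives exact safety after a finite time.

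Theorem 1 sets no deadline, since the noise may leave an unstable mode unexcited for a long time. Knowing the memory allows a deadline and answers Q2.

**Theorem 2.** Let $\eta\in(0,1]$, and let Assumption 1 hold with known $\Gamma$ and $\tau$. Let $\mathcal D$ be a known set of loop projectors that contains $\Pi$, and whose elements satisfy b) and the second bound in c). There is a deterministic policy with the following properties.

- i) After at most $\tau\cdot\operatorname{poly}(d,\Gamma/\eta)$ steps, it commits to an LTI controller. The closed loop $\Pi^\sharp$ of this controller with the true plant satisfies $\|\Pi^\sharp-\Pi'\|\le\eta$ for some $\Pi'\in\mathcal D$.
- ii) The peak satisfies
$$
\sup_t|z(t)|\le\tau\exp\!\big(O(d^2\Gamma^3\eta^{-1}\log(d\Gamma/\eta))\big).
$$

The set $\mathcal D$ expresses the specifications and need not contain a plant estimate. For example, let $y_0=0$ and $|w|,|v|\le\nu$, and let $\mathcal D$ impose the robust safety constraints and an achievable $\mathcal H_2$ bound. Then $\Pi^\sharp$ meets the constraints up to $\eta\nu$ and the $\mathcal H_2$ bound up to $\eta\sqrt d$. This policy searches over $\mathcal D$, and we do not claim that it is efficient.

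The polynomial dependence on $\tau$ cannot be avoided.

**Proposition 2.** Let $m=p=1$, $\Gamma=288$ and $n=2$, and let $\mathcal Z$ be the square $|z|\le1$. There is a constant $c_0>0$ such that the following holds for all large $\tau$. Suppose that, whenever Assumption 1 holds, a deterministic policy keeps $|z|\le B$ for $T$ steps and then names an LTI controller with closed-loop gain at most $\Gamma+1$. Then
$$
B^2T\ge c_0\tau^2 .
$$

Commitment within $O(\tau)$ steps therefore requires a peak of order $\sqrt\tau$. On the same class, Theorem 1 gives a peak polylogarithmic in $\tau$, because its policy remains free to react to later data.

## V. Conclusions

For fixed input and output dimensions and a known bound on the achievable peak gain, an unknown linear plant can be brought within any fixed tolerance of safe operation with a polynomial transient. The bound is polynomial in the order of the benchmark closed loop and in the logarithm of its memory. The proof uses the closed-loop responses as the unknowns of the learning problem and handles stabilizability through one linear normalization.

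The constants are large, and we have not tested the policies numerically. We do not know whether the dependence on $n$ or on $\log\tau$ in Theorem 1 is necessary. The gap between $\sqrt\tau$ and $\tau$ for commitment in linear time also remains open.

## Appendix

When a stage or experiment starts at time $t_0$, we write $z=z^-+z^+$ for the parts before $t_0$ and from $t_0$ onward. Time is counted from $t_0$ in statements about $z^+$.

### A. Proof of Lemma 1

An entry $F$ of $\Pi$ is rational of degree at most $n$, and $|F|\le\Gamma$ on the unit circle. Spijker's inequality [18] states that the mean of $|F'|$ on the circle is at most $n\max|F|$. Since $kF_k$ is a Fourier coefficient of $F'$, we get $k|F_k|\le n\Gamma$.

Write the poles of $F$ as $1/\alpha_i$, where $|\alpha_i|\le\rho$ and $\alpha_i=0$ for a pole at infinity. The maximum principle outside the unit disk gives
$$
|F(\lambda)|\le\Gamma\prod_i\frac{|\lambda-\bar\alpha_i|}{|1-\alpha_i\lambda|},\qquad|\lambda|\ge1 .
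$$
On $|\lambda|=s:=1+(1-\rho)/(4n)$, each factor is at most $(s-\rho)/(1-\rho s)\le1+1/n$. Cauchy's estimate gives $|F_k|\le e\Gamma s^{-k}$. Therefore
$$
\sum_kk|F_k|\le \frac{e\Gamma s}{(s-1)^2}\le\frac{60\,\Gamma n^2}{(1-\rho)^2}.\qquad\blacksquare
$$

### B. Proof of Lemma 2

The definition of $X^{[p]}$ gives the following fact.

**(F)** In row $\mathbf 1$ of $X^{[p]}$, the diagonal entry is $\sum_{i\le p}X_{ii}$. Every other entry is zero or has the form $\pm X_{ij}$ with $i\le p<j$.

Work over the field of formal Laurent series. The trace of the idempotent $\Pi$ equals its rank, so it is a constant, equal to $\operatorname{tr}\Pi_0=p$. A change of basis $V$ conjugates both compounds by $V^{(p)}$. We may thus assume that $\Pi=\operatorname{diag}(I_p,0)$ and $\Pi^{(p)}=E$.

Part i) now follows from (F). So does ii), because the first $p$ rows of $PX$ and the last $m$ columns of $X\Pi$ vanish. Finally, $P^{[p]}$ is diagonal, and its entry at $J$ is $|J\setminus\mathbf 1|\in\{0,\dots,p\}$. This is zero only for $J=\mathbf 1$, which proves iii). $\blacksquare$

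### C. Proof of Proposition 1

Here $C$ denotes constants that are polynomial in $\Gamma$ for fixed $m$ and $p$.

*Constant terms.* The product $\Omega_0X^{[p]}$ involves only row $\mathbf 1$ of $X^{[p]}$. By (F), this row vanishes for $X=e_ie_j^{\mathsf T}$ with $i>p$, which proves ii). For $i,j\le p$, its only possibly nonzero entry is the diagonal one, equal to $\delta_{ij}$. Also $\Omega_0(\mathbf 1,\mathbf 1)=\operatorname{tr}\Omega_0=1$. Hence
$$
\widehat\Pi_0=\begin{bmatrix}I_p&0\\ *&0\end{bmatrix},
$$
and the defect $D=\widehat\Pi^2-\widehat\Pi$ has $D_0=0$.

*Rounding.* We use the standard formula for correcting an approximate idempotent, read as a formal series:
$$
\widetilde\Pi=\tfrac12I+(\widehat\Pi-\tfrac12I)(I+4D)^{-1/2}.
$$
Since $(2\widehat\Pi-I)^2=I+4D$, this is an idempotent that commutes with $\widehat\Pi$. Its constant term is $\widehat\Pi_0$, so it is a loop projector. With $R=\sum_{j\ge1}\binom{-1/2}{j}4^jD^{j-1}$, we have
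$$
\widetilde\Pi=\widehat\Pi+(\widehat\Pi-\tfrac12I)RD=SN,\qquad
S=\big[I+(\widehat\Pi-\tfrac12I)R(\widehat\Pi-I)\big]W. \tag{9}
$$

Let $\Gamma_2\le C$ bound $\|\widehat\Pi\|$ on $\mathcal A$, and put $\delta=\eta/(64(1+\Gamma_2))$. Let $h$ be the least integer with $\|D\|_h>\delta$, or $\infty$ if there is none. For polynomial $\Omega$, finding $h$ is a finite computation.

If $h=\infty$, then $\|R\|\le4/(1-4\delta)\le8$, and (9) gives iii).

If $h<\infty$, then $D_0=0$ implies that $D_h$ does not affect $D^j$ at lags up to $h$ when $j\ge2$. Thus $\|D^j\|_h\le\delta^j$ for $j\ge2$, and $\|R\|_h\le8+16\|D\|$. In both cases i) follows.

*Refutation.* Let $h<\infty$ and $\epsilon=\|N\widetilde P\|_h$. Write $\widetilde P=\sum_j(\widetilde Pe_j)e_j^{\mathsf T}$. By (5), every entry of $\Omega\widetilde P^{[p]}$ is a sum of $d$ entries of $N\widetilde P$. By Lemma 2 iii), $I-\widetilde\Pi^{(p)}$ equals $\widetilde P^{[p]}$ times a fixed polynomial in $\widetilde P^{[p]}$. Therefore
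$$
\|\Omega(I-\widetilde\Pi^{(p)})\|_h\le C\epsilon .
$$

For a constant matrix $X$, put $Y=(X\widetilde\Pi)^{[p]}-\operatorname{tr}(X\widetilde\Pi)I$. Lemma 2 ii) gives $\widetilde\Pi^{(p)}Y=0$. Using $\operatorname{tr}\Omega=1$, we obtain
$$
\operatorname{tr}\big(\widetilde\Pi(\widehat\Pi-I)X\big)
=\operatorname{tr}(\Omega Y)
=\operatorname{tr}\big(\Omega(I-\widetilde\Pi^{(p)})Y\big).
$$
Letting $X$ range over the matrix units gives $\|\widetilde\Pi(\widehat\Pi-I)\|_h\le C\epsilon$. We also have $\|\widehat\Pi\widetilde P\|_h=\|WN\widetilde P\|_h\le C\epsilon$. Since $\widehat\Pi$ and $\widetilde\Pi$ commute,
$$
D=\widehat\Pi\,\widetilde\Pi(\widehat\Pi-I)+(\widehat\Pi-I)\,\widehat\Pi\widetilde P .
$$
Hence $\delta<\|D\|_h\le C\epsilon$. This proves iv) for a suitable $C_0$ polynomial in $\Gamma/\eta$. $\blacksquare$

### D. Proof of Theorem 1

*Step 1: bounds within a stage.* We show by induction that, at the start of each stage, all past samples are bounded by $6C_0^5q$ and the last $\deg\Omega(\mu)$ samples are bounded by $q$. This is vacuous initially.

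The second property gives $|Nz^-|\le C_0q$ throughout the stage. Until an alarm occurs,
$$
|Nz^+|\le \frac{q}{2C_0}+C_0q\le2C_0q,\qquad z^+=S(Nz^+)+\widetilde Pr, \tag{10}
$$
where the identity is (4). At local times up to $h$, it follows that
$$
|z^+|\le2C_0^2q+5C_0^5q\le6C_0^5q .
$$
If $h<\infty$, an alarm must occur by local time $h$. Otherwise, applying $N$ to (10) would give $|(N\widetilde Pr)(h)|\le2C_0q+2C_0^3q<5C_0^3q$, contradicting (8).

The first block row of (3) reads
$$
y(t)=y^\star(t)-\sum_{k\ge1}\big(\Pi_kz(t-k)\big)_y . \tag{11}
$$
At an alarm, this gives $|z(t)|\le1+6\Gamma C_0^5q\le Mq$. All samples are then bounded by the new level. After a refinement, the waiting rule gives the second property, because the new $\Omega(\mu)$ has degree at most $t_1$. The induction is complete.

*Step 2: every update makes progress.* The absolute values of all coefficients of $\Omega^\star$ sum to at most $\Gamma_1$. Give weight $|\Omega^\star_k(I,J)|/\Gamma_1$ to the index $(\sigma,I,J,k)$ with matching sign. Give the remaining weight to $(1,\mathbf 1,\mathbf 1,0)$, for which $\Omega^i=E$. The resulting $\mu^\star$ satisfies
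$$
\Omega(\mu^\star)=E+\Omega^\star-(\operatorname{tr}\Omega^\star)E=\Omega^\star .
$$

Every update has $|\ell(\Omega^i)|\le U$ for all $i$, by Step 1. It also has
$$
\ell(\Omega(\mu))-\ell(\Omega^\star)\ge g .
$$
Indeed, for an alarm, (6) gives $|\ell(\Omega^\star)|\le C_0\le q/(4C_0)$. For a refinement, it gives $\ell(\Omega^\star)=a_j^{\mathsf T}z^\star(t_1)\le b_j$.

With $s=g/U^2$, Hoeffding's lemma yields
$$
\mathrm{KL}(\mu^\star\|\mu')-\mathrm{KL}(\mu^\star\|\mu)
=s\,\ell(\Omega^\star)+\log\sum_i\mu_ie^{-s\ell(\Omega^i)}
\le-sg+\frac{s^2U^2}{2}=-\frac{g^2}{2U^2}. \tag{12}
$$
For an alarm, $g/U=1/(4C_0^2M)$, regardless of $q$. With $H=\mathrm{KL}(\mu^\star\|\pi)$, there are therefore at most $32C_0^4M^2H$ alarms. Consequently,
$$
\sup_t|z(t)|\le4C_0^2\,M^{\,1+32C_0^4M^2H}. \tag{13}
$$

*Step 3: the entropy.* In this step, $C$ depends only on $m$ and $p$. Each entry of $\Omega^\star$ is a signed sum of $p!$ products of $p$ entries of $\Pi$. Differentiating these products in $\lambda$ and using b) and c) gives
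$$
k_i\mu_i^\star\le Cn\ \text{ for all } i,\qquad\sum_ik_i\mu_i^\star\le C\tau,
$$
where $k_i$ is the lag of index $i$. The prior satisfies $1/\pi_i\le C(k_i+3)\log^2(k_i+3)$. Hence
$$
H\le\log(Cn)+2\sum_i\mu_i^\star\log\log(k_i+3)\le\log(Cn)+2\log\log(C\tau+3),
$$
by Jensen's inequality. Inserting this in (13) gives the bound $(n\log\tau)^c$.

For a fixed $t$, move all weight of $\mu^\star$ at lags above $t$ to $(1,\mathbf 1,\mathbf 1,0)$. Tests up to time $t$ are unaffected, and the entropy is at most $\log(Cn)+2\log\log(t+3)$. Repeating Step 2 on $[0,t]$ completes the proof of i).

*Step 4: the last stage.* The level $q$ is bounded, so (12) also bounds the number of refinements. There is thus a last stage. By Step 1, it has $h=\infty$ and $r=0$.

As $N$ is a polynomial, $Nz^+=Nz$ eventually. No alarm occurs, and $S$ has summable coefficients, so (10) gives
$$
\limsup_t|z(t)|\le\|S\|\,\frac q{2C_0}\le \frac q2 .
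$$
Any stored refinement would therefore be adopted, which would end the stage. Hence $a_j^{\mathsf T}(\widehat\Pi z)(t)\le b_j+\eta/2$ throughout the last stage. For large $t$, equation (4) gives
$$
z(t)=(\widehat\Pi z)(t)+\big((\widetilde\Pi-\widehat\Pi)z^+\big)(t).
$$
The faces of the cube are among the constraints, so $|\widehat\Pi z|\le3/2$. Together with $\|\widetilde\Pi-\widehat\Pi\|\le\eta/8$, this yields $\limsup_t|z(t)|\le2$. It follows that $\limsup_ta_j^{\mathsf T}z(t)\le b_j+3\eta/4$, which proves ii). $\blacksquare$

### E. Proof of Theorem 2

Let $\operatorname{mass}_F(a,b]$ be the sum of the absolute values of all entries of $F_k$ over $a<k\le b$. Set
$$
\gamma=\frac{\eta}{28\Gamma^2},\qquad L=\Big\lceil\frac{d^2\tau\Gamma}{\gamma}\Big\rceil,\qquad\kappa=126\Gamma^5,\qquad
\gamma'=\frac{\gamma}{2\Gamma\,(1+2\Gamma(1+d\kappa))}.
$$
Every element of $\mathcal D$ has mass at most $\gamma$ beyond lag $L$, and its complement has norm at most $2\Gamma$.

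*The policy.* The policy runs in rounds. Each round uses a loop projector $\widetilde\Pi$, initially $\operatorname{diag}(I_p,0)$, and performs experiments $i=1,\dots,d$.

Before experiment $i$, put $Z=\max\{2L+1,\|z^-\|\}$ and $A=2d\Gamma Z/\gamma'$. Note that the norm $\|z^-\|$ sums over time. Apply $K(\widetilde\Pi)$ from rest, with the impulse reference $r=Ae_i$, through local time $2L$. If applying the law at local time $s$ would give $\|z^+\|_s>\kappa A$, set $u=0$ and stop. In that case the last completed time is $s-1$.

Let $h$ be the smallest last completed time among the $d$ experiments. Let $X$ have the normalized trajectories $z^+/A$ as its columns. By (3), for any inputs,
$$
\|\Pi z^+\|_{2L}\le2L+1+\Gamma Z\le2\Gamma Z . \tag{14}
$$
Thus $\|\Pi X\|_h\le\gamma'$. Equation (14) also shows that $h\ge0$ in the first round.

For $\Pi'\in\mathcal D$, let $\beta(\Pi')$ be the largest integer $b\le2L$ with $\operatorname{mass}_{\Pi'}(h/2,b]\le\gamma$. Among all $\Pi'\in\mathcal D$ with $\|\Pi'X\|_h\le\gamma'$, select one that maximizes $\beta$. If $h=2L$, commit to $K(\Pi')$, started from rest. Otherwise, use $\Pi'$ in the next round.

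*Accuracy on the completed horizon.* Let $\Pi^\sharp$ be the projector (2) of the pair $(G,K(\widetilde\Pi))$. Then $\Pi^\sharp P=0$ and $z^+=(I-\Pi^\sharp)r+\Pi^\sharp\Pi z^+$. At lags up to $h$, this gives
$$
X=I-\Pi^\sharp+\Pi^\sharp\Pi X .
$$
Since $\|X\|_h\le d\kappa$ and $\gamma'\le1/2$, we get $\|\Pi^\sharp\|_h\le2(1+d\kappa)$. Multiplying the identity by $P$ gives $P=(X-\Pi^\sharp\Pi X)P$ at these lags. The choice of $\gamma'$ then yields $\|\Pi'P\|_h\le\gamma$.

*Extension of the horizon.* Let $\bar h=\max\{h,\beta(\Pi)\}$. We claim that
$$
\|\Pi'P\|_{\bar h}\le7\Gamma\gamma=\frac{\eta}{4\Gamma}. \tag{15}
$$
Only the case $\bar h>h$ needs proof. Since $\beta(\Pi')\ge\beta(\Pi)$, truncating both $\Pi'$ and $P$ at lag $h/2$ changes their product by at most $3\Gamma\gamma$ on $[0,\bar h]$. The truncated product has degree at most $h$, so its norm is at most $\gamma+3\Gamma\gamma$. This proves (15). If $h=2L$, the same argument proves (15) on the infinite horizon.

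*Number of rounds.* In the next round, (4) gives
$$
(I-\Pi'P)z^+=\Pi'\Pi z^++(I-\Pi')r .
$$
By (14), the right-hand side has norm at most $3\Gamma A$ on $[0,2L]$.

Split $\Pi'P=\Delta_1+\Delta_2$, where $\Delta_1$ contains the lags up to $\bar h$. Then $\|\Delta_1\|\le1/2$ and $\|\Delta_2\|\le2\Gamma^2$. A product with three factors $\Delta_2$ vanishes at lags up to $2\bar h+2$. Therefore
$$
\|(I-\Pi'P)^{-1}\|_{2\bar h+2}\le2(1+4\Gamma^2+16\Gamma^4)\le42\Gamma^4 .
$$
By the choice of $\kappa$, the next completed horizon satisfies $h'\ge\min\{2L,2\bar h+2\}$.

If $h'<2L$, then $h'/2\ge\beta(\Pi)+1$, so $\operatorname{mass}_\Pi(h/2,h'/2]>\gamma$. These intervals are disjoint across rounds, and the total mass of $\Pi$ is at most $d\Gamma$. There are thus at most $d\Gamma/\gamma+2$ rounds, which proves the time bound.

*Final controller and peak.* Now let $\Pi^\sharp$ be the projector of $(G,K(\Pi'))$ for the committed $\Pi'$. The identities $\Pi'\Pi^\sharp=\Pi^\sharp$ and $\Pi\Pi^\sharp=\Pi$ give
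$$
(I-\Pi'P)(\Pi^\sharp-\Pi')=\Pi'P(\Pi'-I).
$$
With (15) on the infinite horizon, we obtain $\|\Pi^\sharp-\Pi'\|\le\eta$.

By the stopping rule and (11), each experiment multiplies $Z$ by at most a fixed polynomial in $d\Gamma/\eta$. There are $O(d^2\Gamma^3/\eta)$ experiments, and initially $Z=2L+1$. After commitment, $z^+=\Pi^\sharp\Pi z^+$, so $|z^+|\le(\Gamma+1)(1+\Gamma Z)$. This proves ii). $\blacksquare$

### F. Proof of Proposition 2

*The plants.* Let $L=\lfloor\tau/2\rfloor$. For real $\omega$ and complex $\zeta$ with $|\zeta|\le16$, put
$$
\theta=\frac1L\sum_{k=1}^L\operatorname{Re}(\zeta e^{-i\omega k})\lambda^k,\qquad G_\theta=\frac{\lambda}{1-\theta}.
$$
The controller $-\theta/\lambda$ gives
$$
\Pi=\begin{bmatrix}1\\-\theta/\lambda\end{bmatrix}\begin{bmatrix}1-\theta&-\lambda\end{bmatrix}.
$$
This has degree at most $2L$ and norm at most $16\cdot18=288$. Since $k|\theta_k|\le16$, its entries satisfy $k|\Pi_k(i,j)|\le528\le2\Gamma$. Thus b) and c) hold.

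*Indistinguishable data.* Run the policy with $\theta=0$ and $f=0$. Let $y,u$ be the data on $[0,T)$, and let $K$ be the controller returned. Define
$$
Y(\omega)=\max_{t<T}\Big|\sum_{j\le t}y(j)e^{-i\omega j}\Big| .
$$
The Carleson–Hunt inequality [19] bounds the mean of $Y^2$ over $\omega$ by $C\sum_{t<T}y(t)^2\le CTB^2$, where $C$ is absolute. Suppose that $B^2T<c_0\tau^2$ with $c_0$ small enough. Then $Y(\omega)\le L/512$ except on a fraction $1/20$ of the frequencies.

At such a frequency, $|(\theta y)(t)|\le32Y(\omega)/L\le1/16$ for $t<T$. Choose $f$ so that $(1-\theta)f$ equals $-\theta y$ on $[0,T)$ and vanishes afterwards. Then $G_\theta$ produces the same data, and its benchmark trajectory satisfies $|z^\star|\le1$. Hence $K$ must stabilize $G_\theta$ for every $|\zeta|\le16$.

*Destabilization.* The function $\Sigma=(1-\lambda K)^{-1}$ is analytic in the unit disk, with $\Sigma(0)=1$ and $|\Sigma|\le289$. Let $s=1-1/L$. By Jensen's formula, the mean of $\log|\Sigma(se^{i\omega})|$ is nonnegative. Hence $|\Sigma(se^{i\omega})|\ge1/2$ on a fraction at least $\log2/\log578>1/10$ of the frequencies.

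Fewer than $1/20$ of the frequencies have $|\sin\omega|<1/20$. We can therefore choose $\omega$ such that $Y(\omega)\le L/512$, $|\sin\omega|\ge1/20$ and $|\Sigma(\lambda_0)|\ge1/2$, where $\lambda_0=se^{i\omega}$. We have $\theta(\lambda_0)=\alpha\zeta+\alpha'\bar\zeta$, where, for large $L$,
$$
\alpha=\frac1{2L}\sum_{k=1}^Ls^k\ge\frac14,\qquad|\alpha'|=\frac1{2L}\Big|\sum_{k=1}^Ls^ke^{2i\omega k}\Big|\le\frac18 .
$$
Some $|\zeta|\le16$ thus gives $\theta(\lambda_0)\Sigma(\lambda_0)=1$. The response $\Phi_{yu}=\lambda\Sigma/(1-\theta\Sigma)$ of the pair $(G_\theta,K)$ then has a pole inside the unit disk, a contradiction. $\blacksquare$
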